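# The Cost of Learning an Optimal Robust Policy under an Intrinsic Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Intrinsic State-adversarial Markov Decision Process (ISA-MDP) of Li et al. (2025), an adversary may replace a state only by a state with the same optimal actions. The Bellman optimal policy is then an optimal robust policy, so the attack costs nothing to an agent that knows this policy. We ask what it costs an agent that must learn the policy while under attack. For horizon $H$, $A$ actions, action gap $\Delta$ and polynomially many observations, we prove that the minimax number of episodes containing a suboptimal action is

$$\exp\Big((1+o(1))\sqrt{2H\,\ln A\,\ln(H/\Delta)}\Big).$$

The upper bound holds against adaptive adversaries and does not depend on the number of true states. The lower bound holds against a fixed deterministic adversary. Up to a factor $\sqrt2$ in the exponent, it already holds with $H^2$ states, where learning without the adversary is polynomial. In discounted problems, by contrast, the cost can be exponential in the effective horizon.

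## 1 Introduction

Reinforcement learning agents can be misled by small changes to their observations. Zhang et al. (2020) modeled this by the state-adversarial MDP (SA-MDP) and showed that an optimal robust policy (ORP) need not exist. Li et al. (2024, 2025) identified a setting in which it does. Their *intrinsic* adversary preserves the set of optimal actions, and the Bellman optimal policy keeps its full value against it.

This result concerns deployment. The algorithms of Li et al. are trained on true states and generate their own perturbations. We ask: *how hard is it to learn the ORP when the intrinsic adversary is present during training?*

Every observation still determines the right action. With a gap $\Delta$, that action is better than the others by a definite margin, whichever state lies behind the observation. However, the adversary need not preserve values, so Bellman backups between observations are unreliable. The margin is guaranteed only if the agent acts optimally afterwards.

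We show that the complexity is neither polynomial nor exponential in the horizon, and we determine its exponent, including the constant. The exponent balances two costs. A learner can search $L$ consecutive decisions exhaustively at cost $A^L$. It can also learn later decisions first, but these can mask an action gap even when they are reached with probability only about $\Delta/H$. With a budget of $T$ episodes, the $j$-th block of decisions can therefore have length $L_j$, where

$$A^{L_j}(H/\Delta)^j\approx T.$$

These lengths form an arithmetic progression. They add up to $H$ when $(\ln T)^2\approx 2H\ln A\ln(H/\Delta)$.

**Contributions.**

- We determine the minimax mistake complexity of learning in an ISA-MDP, up to a factor $1+o(1)$ in the exponent (Theorem 2).
- We show that an attack which leaves the optimal policy and its value unchanged can make a small tabular problem superpolynomially hard (Theorem 3). A second construction, based on hash checks, attains the exact constant (Theorem 4).
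- We give a learner that matches this bound against every adaptive intrinsic adversary (Theorem 6). It needs no simulator, value realizability or observability condition.

## 2 Related Work

**State-adversarial Reinforcement Learning.** Zhang et al. (2020) and Li et al. (2024, 2025) study the existence of an ORP and objectives for training one. Kaplowitz et al. (2026) show that, in general SA-MDPs, a policy that is robustly optimal from every state can fail to exist even among history-dependent policies. We keep the intrinsic restriction, under which existence is settled, and study the statistical cost of finding the policy.

**Learning with Policy Structure.** A fixed intrinsic adversary acts as a $\pi^*$-irrelevant state abstraction (Jong and Stone, 2005; Li, Walsh and Littman, 2006). The two notions coincide when optimal actions are unique. Q-learning is known to fail under such abstractions. Trajectory importance sampling applies, at a cost of order $A^H$ (Kearns, Mansour and Ng, 1999).

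The closest positive result is due to Mou, Wen and Chen (2020). For a policy class of small eluder dimension containing the unique optimal policy, they obtain polynomial bounds given either deterministic dynamics or a simulator and a gap. We share their principle of trusting a comparison of actions when little uncertainty follows it. To our knowledge, no bound subexponential in $H$ was known for the online stochastic problem studied here.

Our learner also uses the optimism of R-max (Brafman and Tennenholtz, 2002), EXP4 (Auer et al., 2002), and implicit exploration (Kocák et al., 2014; Neu, 2015).

**Lower Bounds with an Action Gap.** Without an adversary, tabular MDPs with a gap admit logarithmic regret with polynomial coefficients (Simchowitz and Jamieson, 2019). Wang, Wang and Kakade (2021), building on Weisz, Amortila and Szepesvári (2021), prove an exponential lower bound for linear $Q^*$ with a constant gap and exponentially many actions. We borrow their device of leaking probability to a terminal state, which hides the end of the episode. Our bounds hold with two actions. An exponent near $\sqrt H$ also occurs in the *computational* complexity of linear reinforcement learning (Kane et al., 2023). Our results are information-theoretic.

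## 3 Preliminaries

**Markov Decision Process (MDP).** Except in Section 5.3, we use episodic MDPs $(\mathcal S,\mathcal A,r,\mathbb P,H,\mu_0)$. The finite state space is divided into layers $\mathcal S_1,\dots,\mathcal S_H$. The action set is $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, and each step has reward in $[0,1]$. Write $\mathcal A^*(s)=\arg\max_aQ^*(s,a)$. The MDP has *gap* $\Delta$ if

$$V^*(s)-Q^*(s,a)\ge\Delta\qquad\text{whenever }a\notin\mathcal A^*(s).$$

Ties among optimal actions are allowed.

**Intrinsic State-adversarial MDP (ISA-MDP).** Each state $s$ has a perturbation set $B(s)$ in its own layer. Following Li et al. (2025), its intrinsic neighborhood is

$$B^*(s)=\{s'\in B(s):\mathcal A^*(s')=\mathcal A^*(s)\}.$$

Let $\mathcal O\subseteq\mathcal S$ be the set of states that may be displayed, with $B^*(s)\cap\mathcal O\neq\emptyset$ for all $s$. At true state $s_h$, the adversary displays an observation $o_h\in B^*(s_h)\cap\mathcal O$. Its choice may be randomized and may depend on all earlier states, observations, actions and rewards.

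**Learning under Attack.** The learner knows $H$, $A$, $\Delta$ and the layered set $\mathcal O$. It plays an infinite sequence of episodes and sees only observations and rewards. An episode is *mistaken* if $a_h\notin\mathcal A^*(s_h)$ for some $h$.

**Definition 1 (Mistake Complexity).** $\mathfrak M(H,A,\Delta,N)$ is the least integer $T$ for which some learner has the following guarantee. For every ISA-MDP with gap $\Delta$ and $|\mathcal O|\le N$, and every intrinsic adversary, with probability at least $2/3$ at most $T$ episodes are mistaken.

## 4 Optimal Mistake Complexity

All asymptotic statements refer to the regime

$$H\to\infty,\qquad 2\le A\le H,\qquad 0<\Delta\le\tfrac12,\qquad \ln(1/\Delta)=o(H).\tag{1}$$

This includes constant and inverse-polynomial gaps.

**Theorem 2 (Exact Exponent).** *In regime (1), if $H^4\le N\le e^{\sqrt H}$, then*

$$\ln\mathfrak M(H,A,\Delta,N)=(1+o(1))\sqrt{2H\,\ln A\,\ln(H/\Delta)}.$$

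*The same holds if adversaries are restricted to be deterministic and stationary and optimal actions are required to be unique.*

The lower bound is Theorem 4. The upper bound is Theorem 6 with $\delta=1/3$, whose prefactor has logarithm $O(\ln N+\ln(H/\Delta))$ and is therefore of lower order.

For two actions and a constant gap, the complexity is $2^{(1+o(1))\sqrt{2H\log_2H}}$. The last sentence of the theorem shows that the adversary gains nothing in the leading exponent from adaptivity. It also gives the complexity of learning from a $\pi^*$-irrelevant abstraction with unique optimal actions and a gap.

## 5 Necessity of Superpolynomially Many Mistakes

In every construction below, the states are partitioned into classes with common optimal actions. The adversary always displays a fixed representative of the current class.

This fits the metric setting of Li et al. Place each class in an interval of length $\epsilon$, and place different classes more than $\epsilon$ apart. Then $B_\epsilon(s)=B_\epsilon^*(s)$ at every state, so their exceptional set $\mathcal S_{nin}$ is empty.

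### 5.1 Hardness with Polynomially Many States

**Theorem 3 (Tabular Lower Bound).** *In regime (1), there are integers $T$ with*

$$\ln T=(1-o(1))\sqrt{2H\,\ln A\,\ln(\sqrt H/\Delta)}$$

*such that the following holds. For every learner there is an ISA-MDP with gap $\Delta$, at most $H^2$ states, at most $2H$ observations and optimal value $\lfloor H/\lceil\ln H\rceil\rfloor$, together with a deterministic stationary adversary, on which with probability at least $1/2$ each of the first $T$ episodes is mistaken and earns no reward.*

The proof is in Appendix A.2. The MDP is a sequence of combination locks of decreasing lengths. After failing one lock, the agent reaches the next with a small probability $\eta$. Every wrong digit lowers the prize behind the next lock. Hence the correct digit remains strictly optimal after a failure, and an intrinsic adversary is allowed to hide the failure.

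The exponents in Theorems 2 and 3 differ by a factor of at most $\sqrt2+o(1)$. They agree when $\Delta=H^{-\omega(1)}$.

### 5.2 The Exact Constant

In the preceding construction, about $\sqrt H$ errors must be charged against the next prize. This forces $\eta H\gtrsim\sqrt H\Delta$. To match the upper bound we need $\eta\approx\Delta/H$.

**Theorem 4 (Sharp Lower Bound).** *In regime (1),*

$$\ln\mathfrak M(H,A,\Delta,H^4)\ge(1-o(1))\sqrt{2H\,\ln A\,\ln(H/\Delta)}.$$

*The hard instances have unique optimal actions and deterministic stationary adversaries.*

The proof is in Appendix A.3. We charge the agent $\Delta$ for each step spent in a lock. Every $O(\ln H)$ steps, it is asked for a random hash of the correct digits so far.

An ignorant agent can stay in the lock by hashing its own guesses, so the checks reveal nothing. The optimal policy answers truthfully. If an error has already occurred, this soon ejects it and saves the remaining charges. Only the errors since the last check must then be charged against the next prize.

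This construction has few observations but many true states, because a state remembers the guesses.

### 5.3 Discounted Problems

The square root in Theorem 2 relies on episodes having an end. It has no counterpart in the discounted formulation used by Li et al.

**Proposition 5 (Exponential Cost under Discounting).** *Let $0<\Delta\le\gamma<1$ and $L=\lfloor\ln\Delta/\ln\gamma\rfloor$. For every learner there is a $\gamma$-discounted ISA-MDP with gap $\Delta$, $L^2+1$ states and a deterministic stationary adversary such that the optimal policy earns reward $1$ at every step after the first $L$, while with probability at least $1/2$ the learner earns nothing in its first $\lfloor A^L/2\rfloor$ steps.*

The proof is in Appendix A.4. For $\Delta=1/2$ the bound is $A^{\Omega(1/(1-\gamma))}$.

## 6 Optimistic Knockout Learning

### 6.1 The Learner

Fix $\delta\in(0,1)$ and set

$$\theta=\frac\Delta H,\qquad \kappa=\frac5\theta,\qquad E=\sqrt{2H\ln A\ln\kappa},\qquad \Lambda=N\ln A+2\ln\frac{2NA}\delta .$$

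For integers $0\le j<E/\ln\kappa$, let

$$L_j=\Big\lceil\frac{E-j\ln\kappa}{\ln A}\Big\rceil,\qquad K_j=A^{L_j},\qquad \lambda_j=\frac{\theta}{20K_j}.$$

Comparison with an integral gives $\sum_jL_j\ge E^2/(2\ln\kappa\ln A)=H$. Divide the layers into consecutive *blocks* of lengths $L_0,L_1,\dots$, truncating at layer $H$. By construction,

$$\kappa^jK_j\le Ae^E.\tag{2}$$

Each observation $o$ holds a knockout tournament. Its *champion* is initially action $1$. The current champion meets the challengers $2,\dots,A$ in successive *duels*. After the last duel, $o$ is *settled*.

A duel at $o$ maintains a distribution $p$, initially uniform, on a set $\Pi$ of policies. This set consists of all maps $\pi$ from the observations in the block of $o$ to actions such that $\pi(o)$ is one of the two contestants. The duel also has counters $n=f=0$.

**Acting in a block.**

1. While the displayed observations are settled, play their champions.
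2. At the first unsettled observation, *call* its current duel and set $C=\Pi$. This duel acts until the end of the block.
3. On each observation $o'$, the duel plays $a$ with probability $p(\{\pi\in C:\pi(o')=a\})/p(C)$. It then removes from $C$ the policies with $\pi(o')\ne a$.

**Updating after the episode.** Do the following for each called duel, where $j$ denotes its block.

1. Let $G$ be the total reward from its call to the end of the episode. Let $F=1$ if a duel was called in a later block, and $F=0$ otherwise. Using the final set $C$, put
$$\ell=(1-F)\Big(1-\frac GH\Big),\qquad \hat\ell(\pi)=\frac{\ell\,\mathbf 1\{\pi\in C\}}{p(C)+\lambda_j}.$$
2. Multiply $p(\pi)$ by $e^{-\lambda_j\hat\ell(\pi)}$ and normalize. Add $1$ to $n$ and $F$ to $f$.
3. End the duel if
$$\theta n/4\ \ge\ f+\Lambda/\lambda_j.\tag{3}$$
The contestant that this duel played more often at $o$ becomes the champion. Ties are broken arbitrarily.

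### 6.2 Mistake Guarantee

**Theorem 6 (Upper Bound against Adaptive Adversaries).** *Let $0<\Delta\le1$. In every ISA-MDP with gap $\Delta$ and at most $N$ observations, and against every intrinsic adversary, with probability at least $1-\delta$ the total number of mistaken episodes is at most*

$$81A^2N\Lambda\,(H/\Delta)^2\,\exp\sqrt{2H\,\ln A\,\ln(5H/\Delta)}.$$

The proof is in Appendix B. A duel receives zero loss for reaching later uncertainty. It therefore either identifies the better action or passes about a $\Delta/H$ fraction of its calls to later blocks. The last block cannot pass calls on.

## 7 Conclusion and Future Work

An intrinsic adversary is harmless at deployment, but during training it raises the mistake complexity to $\exp((1+o(1))\sqrt{2H\ln A\ln(H/\Delta)})$.

Several questions remain. Our learner needs a lower bound on the gap and is not computationally efficient. When both the number of *true* states and $1/\Delta$ are polynomial in $H$, we determine the exponent only up to a factor $\sqrt2$.

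## Appendix A. Proofs of the Lower Bounds

### A.1 Leaking Locks

The two episodic constructions share a skeleton. An instance is indexed by a secret $x\in\mathcal A^H$, and the observation set does not depend on $x$. Certain layers are *digit layers*, and the correct digit at layer $h$ is $x_h$.

An episode passes through phases $j=0,1,\dots$. A phase $j<m$ contains at most $D_j$ digit layers, where

$$A^{-D_j}\le\eta^{m-j}.\tag{4}$$

It ends either in a *win* or in a *lottery*. A lottery starts the next phase with probability $\eta$ and otherwise makes the episode *dead*. Entering phase $m$ is also a win. Won and dead episodes remain so.

A *hit* is either entry into phase $m$, or a phase $j<m$ in which $D_j$ digits are played and all are correct. Both constructions have the following properties.

- **(P1)** There is a reference environment, independent of $x$, in which every phase $j<m$ ends in a lottery. For any learner, the true run can be coupled with the reference run so that their phases, observations, actions and rewards agree until the first hit.
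- **(P2)** In the true run, every episode without a hit is mistaken.

**Lemma 7.** *Let $T=\lfloor\eta^{-m}/(2m+2)\rfloor$. For every learner there is a secret for which, with probability at least $1/2$, the first $T$ episodes contain no hit and hence are all mistaken.*

*Proof.* Draw $x$ uniformly, independently of the reference run. In each reference episode, phase $j$ is entered with probability $\eta^j$. Given the reference run, any $D_j$ digits played at distinct layers are all correct with probability $A^{-D_j}$. By (4), an episode contains a hit with probability at most

$$\eta^m+\sum_{j<m}\eta^jA^{-D_j}\le(m+1)\eta^m.$$

A union bound and (P1) prove the claim on average over $x$, and hence for some $x$. ∎

**Choice of parameters.** Take $H$ large in regime (1), and put

$$\alpha=\ln A,\qquad\beta=\ln(H/\Delta),\qquad k=\lceil\ln H\rceil,\qquad J=\lfloor H/k\rfloor.$$

In both constructions, $b=\ln(1/\eta)$ will lie in $[\beta/3,\beta]$. In particular $\eta\le1/2$. Set

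$$m=\Big\lfloor\Big(1-\frac2k\Big)\sqrt{\frac{2H\alpha}b}\Big\rfloor-1,\qquad R_j=\Big\lceil\frac{(m-j)b}{k\alpha}\Big\rceil,\qquad D_j=kR_j.$$

Then (4) holds. Since $\alpha\le\beta\le3b$ and $b=o(H)$, we have $m\le\sqrt{6H}$ and $m\to\infty$. Moreover,

$$\sum_{j<m}D_j\le\frac{b(m+1)^2}{2\alpha}+km\le\Big(1-\frac2k\Big)^2H+k\sqrt{6H}.$$

Using $(1+1/k)(1-2/k)^2=1-3/k+4/k^3$, we obtain

$$(k+1)\sum_{j<m}R_j\le H-J,\qquad D_0\le\sqrt{2Hb/\alpha}+k\le2\sqrt{H\beta}.\tag{5}$$

The integer in Lemma 7 satisfies

$$\ln T=(1-o(1))\sqrt{2H\alpha b}.\tag{6}$$

### A.2 Proof of Theorem 3

Take $\eta=4\Delta\sqrt{H\beta}/J$. Then

$$b=\ln(\sqrt H/\Delta)-O(\ln\beta)=(1-o(1))\ln(\sqrt H/\Delta),$$

which lies in $[\beta/3,\beta]$ because $\ln(\sqrt H/\Delta)\ge\beta/2$. Define prizes $y_e=J-e\Delta/\eta$ for $0\le e\le D_0$. By (5), they lie in $[J/2,J]$.

Phase $j$ consists of exactly $D_j$ consecutive digit layers. Within a phase, the state records the layer and one of two statuses:

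- *clean with prize $y$*, if no wrong digit has been played in this phase;
- *dirty with count $e$*, if $e\ge1$ wrong digits have been played in this phase.

The episode starts clean with prize $y_0=J$. A phase that ends clean wins its prize. A phase that ends dirty with count $e$ holds a lottery. The survivor starts the next phase clean with prize $y_e$, or wins $y_e$ if that phase is $m$.

An episode that has won $y$ earns $y/J$ in each of the last $J$ layers. By (5), all phases end before these layers. All other rewards are zero.

Backward induction gives

$$V^*(\text{clean},y)=y,\qquad V^*(\text{dirty},e)=\eta y_e=\eta J-e\Delta.$$

Indeed, the correct digit preserves these values. A wrong digit loses exactly $\Delta$ in a dirty state, and loses $y-\eta J+\Delta\ge\Delta$ in a clean state. Thus $x_h$ is the unique optimal action at every state of layer $h$ inside a phase. In won and dead states all actions are optimal. The MDP has gap $\Delta$ and optimal value $J$.

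The adversary uses at most two classes per layer: the states inside a phase, and the won or dead states. It is intrinsic. The number of states is at most $3H(D_0+1)\le H^2$.

For (P1), let every phase end in a lottery, treat entry into phase $m$ as death, and pay no rewards. For (P2), note that optimal play completes phase $0$ correctly. An episode without a hit earns nothing. Lemma 7 and (6) finish the proof. ∎

### A.3 Proof of Theorem 4

**Hash functions.** We use the standard random-code construction of equality fingerprints. Let $q=\lfloor16H\alpha\rfloor+1$. There are maps $g_1,\dots,g_q$, from words over $\mathcal A$ of length at most $H$ to $\mathcal A$, such that any two distinct words of equal length are separated by at least $q/4$ of the maps.

To see this, choose all values independently and uniformly. By Hoeffding's inequality, a given pair fails with probability at most $e^{-q/8}<A^{-2H}$. There are at most $A^{2H}$ such unordered pairs.

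**States.** Take $\eta=40k\Delta/J$. Then $b\le\beta$ and $b=\beta-O(\ln k)=(1-o(1))\beta$.

Group the layers into *rounds*, each consisting of $k$ digit layers followed by one *check layer*. Phase $j$ begins at the start of a round and lasts at most $R_j$ rounds. A state inside a phase records:

- the layer $h$, the phase number $j$ and the first layer $u$ of the phase;
- the word $w$ of digits played in this phase;
- a prize $y$;
- at a check layer, an index $i\in\{1,\dots,q\}$ drawn uniformly on entering the layer.

Let $\bar x$ be the word of correct digits at the layers where $w$ was played. The state is *clean* if $w=\bar x$ and *dirty* otherwise. Let $e\le k$ be the number of wrong digits in the current round. At a dirty check, let $\rho\in[1/4,1]$ be the fraction of indices whose maps separate $w$ from $\bar x$.

**Transitions.** A digit action is appended to $w$. At a check, call $g_i(w)$ the *consistent* answer and $g_i(\bar x)$ the *truthful* answer. A *lottery at stake $z$* gives its survivor the prize $z\Delta/\eta$ in the next phase. The rules at a check are as follows.

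| Answer | Outcome |
|---|---|
| Consistent, before round $R_j$ of the phase | The phase continues |
| Consistent, in round $R_j$, clean | Win with payment $y+(k+1)R_j\Delta$ |
| Consistent, in round $R_j$, dirty | Lottery at stake $2$ |
| Inconsistent and truthful | Lottery at stake $2+(k+1-e)/\rho$ |
| Inconsistent and untruthful | Lottery at stake $1$ |

The initial prize is $J/4$. Entering phase $m$ with prize $y$ wins the payment $y$. We take as state space the finite set of states reachable for at least one secret.

All stakes lie in $[1,4k+6]\subseteq[1,10k]$, so all prizes lie in $[2\Delta,J/4]$. By (5) and $\Delta\sqrt\beta\le\sqrt{\ln H}$, every payment is at most

$$J/4+2D_0\Delta\le J/4+4\sqrt{H\ln H}\le J/2.$$

**Rewards.** Inside a phase the reward is zero. In a won or dead state, action $1$ earns $\Delta$ and the other actions earn zero. A won episode also earns $1/J$ of its payment in each of the last $J$ layers. By (5), all phases end before these layers. All rewards lie in $[0,1]$.

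**Optimal values.** Action $1$ is optimal with gap $\Delta$ in won and dead states. To analyze the other states, subtract $\Delta$ from every reward, which changes no gap. Each step inside a phase now costs $\Delta$, death is worth zero, and a win is worth its payment.

At a digit layer, let $d$ be the number of digits already played in the current round. We claim that

$$
V^*=\begin{cases}
y+(h-u)\Delta&\text{at a clean state},\\
(2+d-e)\Delta&\text{at a dirty digit state},\\
\Delta&\text{at a dirty check with }g_i(w)=g_i(\bar x),\\
\big(1+(k+1-e)/\rho\big)\Delta&\text{at a dirty check with }g_i(w)\ne g_i(\bar x).
\end{cases}\tag{7}
$$

Averaging the last two lines over $i$ gives $(2+k-e)\Delta$, which is the second line with $d=k$. Also, the first line says that a new phase is worth its prize, so a lottery at stake $z$ is worth $z\Delta$. We verify (7) by backward induction.

*Dirty check.* The consistent answer is worth $-\Delta+2\Delta=\Delta$, whether or not the round is the last. An inconsistent untruthful answer is worth $0$. An inconsistent truthful answer is worth $(1+(k+1-e)/\rho)\Delta\ge2\Delta$. So the truthful answer attains (7), and every other answer loses at least $\Delta$.

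*Dirty digit state.* The correct digit is worth $-\Delta+(3+d-e)\Delta$, as claimed. A wrong digit increases $e$ and loses $\Delta$.

*Clean digit state.* The correct digit is worth $y+(h-u)\Delta\ge(2+d)\Delta$. A wrong digit leads to a dirty state with $e=1$ and is worth $(1+d)\Delta$.

*Clean check.* The truthful answer is consistent and is worth $y+(h-u)\Delta$. In the last round this follows from $h-u=(k+1)R_j-1$. Every other answer is worth $0$.

This proves (7). The MDP has gap $\Delta$ and unique optimal actions. Inside a phase, the optimal action is $x_h$ at a digit layer and $g_i(\bar x)$ at a check.

**The adversary.** In each layer, put the won and dead states in one class. At a digit layer, put all other states in a second class. At a check layer, classify the other states by $(u,i)$.

For a fixed secret, $\bar x$ depends only on $u$ and $h$. Every class therefore has a common optimal action, and the adversary is intrinsic. The classes do not depend on the secret, and there are at most $2H+H^2q\le H^4$ of them.

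**Conclusion.** For (P1), let a consistent answer in the last round always lead to a lottery, and treat entry into phase $m$ as death. Whether a phase continues depends only on its length and on consistency, and neither involves $x$. Every lottery has survival probability $\eta$. Before a hit, the secret affects only the stakes, which influence no observation or reward until a win. Thus (P1) holds.

Optimal play completes phase $0$ with correct digits, which gives (P2). Lemma 7 and (6) prove the theorem. ∎

### A.4 Proof of Proposition 5

Let the secret be $x\in\mathcal A^{\mathbb Z_L}$. The states are the pairs $(d,u)\in\mathbb Z_L\times\{0,\dots,L-1\}$ and an absorbing goal. The goal has reward $1$, all other rewards are zero, and the initial state is $(0,0)$.

At $(d,u)$, action $x_d$ leads to $(d+1,u+1)$, or to the goal if $u=L-1$. Every other action leads to $(d+1,0)$. Hence $V^*(d,u)=\gamma^{L-u}/(1-\gamma)$, while a wrong action is worth $\gamma^{L+1}/(1-\gamma)$. The gap is at least $\gamma^L\ge\Delta$.

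The adversary that displays $(d,0)$ in place of $(d,u)$ is intrinsic. Couple the run with a reference run that never reaches the goal. For uniform $x$, each window of $L$ consecutive reference actions is correct with probability $A^{-L}$. A union bound over the first $\lfloor A^L/2\rfloor$ steps completes the proof. ∎

## Appendix B. Proof of the Upper Bound

A duel *errs* if exactly one contestant is optimal and the other wins. An episode is *sound* if no duel has erred before it starts.

In a sound episode every settled observation has an optimal champion. Indeed, some optimal action enters its tournament, and the champion remains optimal from then on.

### B.1 A Single Call

Consider a duel at $o$ in block $j$ with exactly one optimal contestant. When the duel is created, fix $\pi^*\in\Pi$ with $\pi^*(o')\in\mathcal A^*(o')$ for all observations $o'$ in the block.

**Lemma 8.** *Suppose this duel is called at true state $s$ in a sound episode. Let $v=1-V^*(s)/H$, and let $I$ indicate that the suboptimal contestant is played at $o$. Conditionally on the history at the call,*

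$$\text{(a)}\ \ \mathbb E\,\frac{\ell\,\mathbf 1\{\pi^*\in C\}}{p(C)}\le v,\qquad \text{(b)}\ \ \mathbb E[\ell+F]\ge v+\theta\,\mathbb EI,\qquad \text{(c)}\ \ \mathbb E\,\frac1{p(C)}\le K_j .$$

*Proof.* The probabilities of the actions chosen by the duel telescope to $p(C)$.

(a) Let $\mathbb E^*$ refer to the process in which the duel plays $\pi^*$, while the rules of the adversary and of the later blocks are unchanged. Since $p(\pi^*)>0$, this process has likelihood ratio $\mathbf 1\{\pi^*\in C\}/p(C)$ with respect to the actual one. So the left side of (a) equals $\mathbb E^*\ell$.

Let $h$ be the layer of the call. Let $\tau$ be the layer of the next call in this episode, with $\tau=H+1$ and $V^*(s_{H+1})=0$ if there is none. Under $\mathbb E^*$, every action at layers $h,\dots,\tau-1$ is optimal for the displayed observation. Since the adversary is intrinsic, it is also optimal for the true state. The Bellman equation and optional stopping give

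$$V^*(s)=\mathbb E^*\Big[\sum_{t=h}^{\tau-1}r_t+V^*(s_\tau)\Big]\le\mathbb E^*[(1-F)G+FH]=H(1-\mathbb E^*\ell).$$

(b) The learner and the adversary together form a history-dependent policy in the underlying MDP. Given the first action $a$, the expectation of $G$ is therefore at most $Q^*(s,a)$. Hence $\mathbb EG\le V^*(s)-\Delta\,\mathbb EI$. Now use $\ell+F\ge1-G/H$.

(c) Suppose $l\le L_j$ layers of the block remain at the call. On paths of positive probability, $A^{-l}/p(C)$ is the likelihood ratio of uniform play in these layers. Its expectation is at most one. ∎

### B.2 Correctness of the Duels

**Lemma 9.** *With probability at least $1-\delta$, no duel errs.*

*Proof.* Index the fewer than $NA$ possible duels by observation and challenger. Fix one, and suppose that when it is created exactly one contestant is optimal. Write $\lambda=\lambda_j$, $K=K_j$ and $\xi=\ln(2NA/\delta)$.

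Index its calls in sound episodes by $i=1,2,\dots$. Let $\mathbb E_i$ denote expectation given the history at call $i$, and put $Z_i=1/(p_i(C_i)+\lambda)$. The supermartingales below are held constant once no further such call occurs.

*Exponential weights.* Apply $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, to the normalizing constants of the weight updates. This gives the usual bound

$$\sum_{i\le n}\langle p_i,\hat\ell_i\rangle\le\sum_{i\le n}\hat\ell_i(\pi^*)+\frac\lambda2\sum_{i\le n}\langle p_i,\hat\ell_i^2\rangle+\frac{\ln|\Pi|}\lambda.$$

Here $\langle p_i,\hat\ell_i\rangle=\ell_i(1-\lambda Z_i)\ge\ell_i-\lambda Z_i$ and $\langle p_i,\hat\ell_i^2\rangle\le Z_i$. Therefore

$$\sum_{i\le n}\ell_i\le\sum_{i\le n}\hat\ell_i(\pi^*)+\frac{3\lambda}2\sum_{i\le n}Z_i+\frac{N\ln A}\lambda.\tag{8}$$

*The loss of $\pi^*$.* We follow Neu (2015). For $z=\lambda\ell_i\mathbf 1\{\pi^*\in C_i\}/p_i(C_i)$, we have $\lambda\hat\ell_i(\pi^*)\le z/(1+z)\le\ln(1+z)$. Lemma 8(a) then gives $\mathbb E_ie^{\lambda\hat\ell_i(\pi^*)}\le e^{\lambda v_i}$.

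By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^\xi$ with probability at most $e^{-\xi}$. So, except with that probability, for all $n$,

$$\sum_{i\le n}\hat\ell_i(\pi^*)\le\sum_{i\le n}v_i+\frac\xi\lambda.\tag{9}$$

*The remaining terms.* Let

$$Y_i=\theta I_i-F_i-\ell_i+v_i+\tfrac32\lambda Z_i.$$

Lemma 8(b) and (c) give $\mathbb E_iY_i\le\frac32\lambda K$. Conditionally on the history at the call, $Y_i$ lies in an interval of length at most $4$. Hoeffding's lemma and $K\ge2$ give

$$\mathbb E_ie^{\lambda Y_i}\le e^{\frac32\lambda^2K+2\lambda^2}\le e^{\frac52\lambda^2K}=e^{\lambda\theta/8}.$$

By Ville's inequality again, except with probability $e^{-\xi}$, for all $n$,

$$\sum_{i\le n}Y_i\le\frac{\theta n}8+\frac\xi\lambda.\tag{10}$$

*The winner.* Adding (8), (9) and (10) yields

$$\theta\sum_{i\le n}I_i\le\frac{\theta n}8+f+\frac\Lambda\lambda.$$

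When the stopping rule (3) holds, this gives $\sum_{i\le n}I_i\le3n/8$. The optimal contestant therefore wins.

By a union bound, (9) and (10) hold for all such duels with probability at least $1-2NAe^{-\xi}=1-\delta$. On this event there is no earliest erring duel, since all calls of such a duel would lie in sound episodes. ∎

### B.3 Proof of Theorem 6

Consider any finite number of episodes. Let $T_j$ be the total number of calls in blocks $j$ and later, and let $N_j$ be the number of observations in block $j$.

For each duel in block $j$, rule (3) did not hold before its latest call. Since $f$ is nondecreasing, its counters satisfy

$$n\le\frac4\theta\Big(f+\frac\Lambda{\lambda_j}\Big)+1\le\frac{4f}\theta+\frac{81\Lambda K_j}{\theta^2}.$$

At most one duel per block is called in an episode. Hence the counters $f$ of the duels in block $j$ sum to at most $T_{j+1}$. There are fewer than $AN_j$ such duels, and $1+4/\theta\le\kappa$, so

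$$T_j\le\kappa T_{j+1}+\frac{81AN_j\Lambda K_j}{\theta^2}.$$

Beyond the last block $T_j=0$. Iterating and using (2), we obtain

$$T_0\le\frac{81A\Lambda}{\theta^2}\sum_jN_j\kappa^jK_j\le\frac{81A^2N\Lambda}{\theta^2}\,e^E.$$

This bound holds on every run and does not depend on the number of episodes.

On the event of Lemma 9, an episode without a call uses only optimal champions. Since the adversary is intrinsic, such an episode is not mistaken. The bound on $T_0$ therefore bounds the number of mistaken episodes. ∎
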